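# Linear-time separation of a superclass of all axial assignment facets with bounded right-hand side

Claude

*Autonomous unpublished manuscript*

**Abstract**

Facets of the axial three-index assignment polytope have traditionally been found, and separated, one class at a time. We treat all classes at once. For every fixed $k$, we give a deterministic algorithm that either cuts off a given fractional solution with a valid inequality, or establishes that it satisfies every valid inequality with nonnegative integer coefficients and right-hand side at most $k$. No error tolerance is involved, and the number of arithmetic operations is linear in the size of the support of the solution. The constant factor is $2^{\mathrm{poly}(k)}$, so the result is theoretical. The cut returned may have right-hand side larger than $k$. We show that this freedom is essential: without it the problem is W[1]-hard. The algorithm works for any fixed number of indices. It also applies to set packing with sets of bounded size, to planar three-index assignment of order at least $k+2$, and to the symmetric travelling salesman polytope.

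*Keywords:* multi-index assignment; polyhedral methods; facets; separation algorithm; fixed-parameter tractability

## 1. Introduction and Motivation

Let $R$ be the union of $d\ge3$ disjoint $n$-sets, whose elements are called *indices*. A *tuple* consists of one index from each set, and $V$ denotes the set of tuples. For weights $w$, the axial $d$-index assignment problem is

$$\min\ \sum_{e\in V}w_ex_e\quad\text{s.t.}\quad \sum_{e\ni v}x_e=1\ \ \forall v\in R,\qquad x\in\{0,1\}^V. \tag{1.1}$$

We write $P_I$ for the convex hull of its solutions, and $P$ for its linear programming relaxation. A valid inequality for $P_I$ has *right-hand side* (RHS) $k$ if it reads $ax\le k$, where $a$ and $k$ are nonnegative and integral. By adding equations of (1.1), every facet can be written in this way for some $k$.

For $d=3$, polyhedral research has followed this parameter: find a class of facets with small RHS, and then design a separation algorithm for it, ideally one that runs in linear time. Dokka and Spieksma [7] showed that the list was incomplete even for RHS 2. They found the *wall inequalities*, and separated them in $O(n^4)$ time by a case analysis, for points that satisfy the clique facets. This raises a general question. Must the exponent keep growing as new classes appear, or can all inequalities of bounded RHS be enforced at linear cost?

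The answer depends on which cuts the algorithm is allowed to return.

**Theorem 1.** *Fix $d\ge 3$. There is a deterministic algorithm that, given $k\ge1$ and the $m$ positive entries of a point $x\in P$, uses $2^{\mathrm{poly}(k)}\,m$ arithmetic operations and does one of the following.*

*(a) It returns an inequality that is valid for $P_I$ and violated by $x$.*

*(b) It correctly reports that $x$ satisfies every valid inequality with RHS at most $k$.*

*If $n\ge k$, then in case (b) the point $x$ also satisfies every valid inequality that involves at most $k$ indices, whatever its coefficients.*

Here an inequality *involves* only the indices in $S$ if the coefficient of $x_e$ depends only on $e\cap S$. For instance, a wall inequality involves eight indices.

The inequality in (a) need not have RHS at most $k$, and it need not define a facet. We therefore say that the algorithm *separates a superclass* of the inequalities with RHS at most $k$. This is enough to obtain their full bound (Corollary 11). Insisting on a cut from the class itself changes the complexity of the problem.

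**Theorem 2.** *For $d=3$, deciding whether a rational point $x\in P$ violates a valid inequality with RHS at most $k$ is W[1]-hard with parameter $k$. Hence, unless FPT = W[1], this cannot be done in time $f(k)$ times a polynomial in the input size.*

Section 2 reduces Theorem 1 to a statement about inequalities on few elements. Section 3 introduces a new class of valid inequalities, and Section 4 uses them to give the separation algorithm. We prove Theorem 2 in Section 5. Section 6 treats lower bounds on (1.1) and other polytopes.

### 1.1. Literature

Balas and Saltzman [3] described clique and odd-hole facets for $d=3$. Balas and Qi [2] gave $O(n^3)$ separation algorithms, and further classes are treated by Gwan and Qi [13] and surveyed by Qi and Sun [17]. Dokka, Mourtos and Spieksma [6] proposed measuring separation time in the size of the support, and achieved linear time in this sense for two classes. We start from an observation used in [2, 7]: an index lies in only a bounded number of triples and axes of large value.

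Polynomial time for each fixed $k$ follows from general methods. The support of an inequality with RHS $k$ is covered by $dk$ rows of (1.1). Hence the locally exact extended formulation of Eisenbrand, Fiorini, Rohwedder and Wei [8, Lemma 6] implies all these inequalities, and has size $n^{O(k)}$ for fixed $d$. For linear extended formulations a growing exponent is unavoidable already for matchings in graphs, by a theorem of Sinha [18]. Our exponent does not depend on $k$.

Separating a superclass is an established idea. Examples are the treatment of clique inequalities by Grötschel, Lovász and Schrijver [12], and of simple combs by Fleischer, Letchford and Lodi [10]. Generating cuts from small projections, without templates, is the idea behind the local cuts of Applegate, Bixby, Chvátal and Cook [1].

We use three standard techniques:

- Lemma 4 is a weighted form of the kernel argument for hypergraphs of bounded matching number (see Füredi [11]).
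- Step 2 of our algorithm is the usual removal of low-degree vertices (see Matula and Beck [16]).
- Section 5 uses vertex and edge gadgets of a kind familiar from parameterized cut problems (see Marx [15]).

The new ingredients are the inequalities of Section 3.3 and the way the algorithm uses them.

### 1.2. Preliminaries

We work in a more general setting. Let $R$ be any finite set. An *item* is a nonempty subset of $R$ with at most $d$ elements. For a set $F$ of items and $U\subseteq R$, put $F[U]=\{T\in F:T\subseteq U\}$. A nonempty family $\mathcal F$ of sets of items is *$\Delta$-sparse* if the following two conditions hold.

**(F1)** If $F,F'\in\mathcal F$, and $U,U'\subseteq R$ are disjoint (possibly empty), then $F[U]\cup F'[U']\in\mathcal F$.

**(F2)** For each $F\in\mathcal F$, every element of $R$ lies in at most $\Delta$ members of $F$.

In particular, $\emptyset\in\mathcal F$. We identify $F$ with its incidence vector, and write $Q(\mathcal F)$ for the convex hull of $\mathcal F$, with coordinates $y_T$. An inequality is *$s$-local* if, for some $S\subseteq R$ with $|S|\le s$, it uses only variables $y_T$ with $T\subseteq S$. Sums over $T$ always range over items.

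**Theorem 3.** *Let $\mathcal F$ be $\Delta$-sparse, with $\Delta\geq 1$, and let $s\ge2$. Suppose that for $|U|\le s$ the sets $F[U]$, $F\in\mathcal F$, can be listed in time $2^{O(s^d)}$. Given the $m$ positive entries of a vector $y\ge0$, one can, deterministically and with*

$$(2\Delta)^{s^{O(d)}}\,(m+|R|)$$

*arithmetic operations, either find an inequality that is valid for $Q(\mathcal F)$ and violated by $y$, or establish that $y$ satisfies all $s$-local inequalities valid for $Q(\mathcal F)$. The inequality found has integer coefficients bounded by an expression of the same form.*

The entries of $y$ are only added, compared, and multiplied by integers that depend on $d,s,\Delta$. Thus all numbers have polynomial length when $y$ is rational.

## 2. Inequalities with bounded right-hand side

A *packing* $\pi$ is a set of pairwise disjoint items. Let $F(\pi)$ consist of all nonempty subsets of members of $\pi$. The family $\mathcal F_{\rm pack}$ of all sets $F(\pi)$ is $2^{d-1}$-sparse, and it satisfies the listing assumption of Theorem 3. For $x\in P$ define

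$$y_T(x)=\sum_{e\supseteq T}x_e .$$

For $d=3$, these are the values of the cells, axes and planes of the cube of variables. If $x$ is the incidence vector of an assignment $\pi$, then $y(x)=F(\pi)$. Hence substituting $y=y(x)$ turns a valid inequality for $Q(\mathcal F_{\rm pack})$ into a valid inequality for $P_I$.

Put $\sigma(d,k)=d\cdot d!\,(dk)^{d+1}$.

**Lemma 4.** *Let $k\ge1$, and let $a$ assign nonnegative integer weights to the items, so that every packing has weight at most $k$. Then there are a set $S$ with $|S|\le\sigma(d,k)$ and integers $c_T$, $T\subseteq S$, such that*

*(i) $\sum_{T\subseteq S}c_Ty_T\le k$ is valid for $Q(\mathcal F_{\rm pack})$;*

*(ii) $\sum_{T\subseteq e\cap S}c_T\ge a_e$ for every item $e$;*

*(iii) $|c_T|\le2^dk$ for all $T$, and $c_T\ge0$ if $|T|=1$.*

**Proof.** Let $b\ge a$ be a maximal integer weighting under which every packing has weight at most $k$. Put $b(\emptyset)=0$. If $T'\subseteq T$, then $b(T')\le b(T)$: otherwise we could raise $b(T)$ to $b(T')$, since $T'$ can replace $T$ in any packing.

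Call an item *essential* if all its proper subsets have smaller weight. Suppose that more than $d!(dk)^d$ essential items have the same size and the same weight $j\ge1$. By the sunflower lemma [9], there are $dk+1$ of them whose pairwise intersections all equal one set $T_0$. This set is nonempty, since packings have weight at most $k$. Also $b(T_0)<j$.

Consider a packing that contains $T_0$, and discard its other members of weight zero. The remaining other members cover at most $dk$ elements, so one of the $dk+1$ items can replace $T_0$. Thus $b(T_0)$ can be raised to $j$, which contradicts maximality.

It follows that the union $S$ of the essential items has at most $\sigma(d,k)$ elements. Every item of positive weight contains an essential item of the same weight. Hence $b(e)=b(e\cap S)$ for all items $e$. For $T\subseteq S$, set

$$c_T=\sum_{\emptyset\ne T'\subseteq T}(-1)^{|T\setminus T'|}\,b(T').$$

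Möbius inversion gives $\sum_{T\subseteq e\cap S}c_T=b(e)$, and (i)–(iii) follow. ■

**Proof of Theorem 1, given Theorem 3.** Apply Theorem 3 to $\mathcal F_{\rm pack}$ and $y(x)$, with $s=\sigma(d,k)$. The vector $y(x)$ has at most $2^dm$ positive entries, which can be computed by radix sorting, and $|R|=dn\le dm$. If an inequality is found, we are in case (a). The inequality is returned as a combination of the sums $y_T(x)$.

Otherwise, let $ax\le k'$ be valid with RHS $k'\le k$. If $k'=0$, then $a=0$, so assume $k'\ge1$. Extend $a$ by zero to all items. Any set of disjoint tuples extends to an assignment, so Lemma 4 applies with $k'$. It gives

$$ax\le\sum_{T\subseteq S} c_Ty_T(x)\le k'.$$

For the last assertion, let $|S|\le k\le n$. The restriction of $y(x)$ to the items in $S$ is a convex combination of vectors $F(\pi)$, where each $\pi$ is a packing in $S$. We have $y_T(x)=1$ for singletons $T$, and $y_T(x)=0$ if $T$ lies in no tuple. Hence each $\pi$ partitions $S$ into at most $n$ subsets of tuples, and so it is the trace on $S$ of an assignment. Thus some $x'\in P_I$ satisfies $y_T(x')=y_T(x)$ for all $T\subseteq S$.

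By Möbius inversion, the left-hand side of an inequality involving only $S$ is, on $P$, an affine function of these values. It therefore takes the same value at $x$ and $x'$. ■

## 3. Aggregated inequalities

In Sections 3 and 4 we fix $\mathcal F$, $d$, $\Delta$ and $s$ as in Theorem 3.

We first describe the idea informally. Following large entries of $y$ from one element leads to a bounded number of small sets. However, a violated inequality may consist of several such pieces, each nearly tight, joined by arbitrarily small entries. We show that the total gain from joining pieces is bounded by a constant multiple of their total slack. If $y$ violates this bound, we have a cut. If it does not, the relevant joins can be distributed so that each piece receives boundedly many, and we can then follow them just as we follow large entries.

We use the following constants:

$$N=s^d,\qquad H=N!,\qquad \Gamma=(2H+1)^N,\qquad D=d\Delta NH+s^2N,$$

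$$B=(1+2^sD+sd\Delta)^s,\qquad C=sNHB\Gamma,\qquad L=CN^2 .$$

A set of at most $s$ elements contains at most $N$ items.

### 3.1. Tests

A *test* is a pair $(U,c)$, where $1\le|U|\le s$ and $c$ assigns an integer $c_T\in[-H,H]$ to every item $T\subseteq U$. There are at most $\Gamma$ tests on a given set $U$. For $W\subseteq U$, define

$$\mu^c(W)=\min_{F\in\mathcal F}\sum_{T\in F[W]}c_T,\qquad Z^c_W(y)=\sum_{T\subseteq W}c_Ty_T-\mu^c(W).$$

We omit $c$ when it is clear. The *slack* $Z_W$ is a nonnegative integer at every $F\in\mathcal F$, and it depends only on $W$ and the restriction $c|_W$. By (F1),

$$\mu(W)\le0,\qquad\text{and}\qquad \mu(W\cup W')\le\mu(W)+\mu(W')\ \text{ if }W\cap W'=\emptyset. \tag{3.2}$$

The test $(U,c)$ is *violated* by $y$ if $Z_U(y)<0$.

**Lemma 5.** *If $y$ violates an $s$-local valid inequality, then it violates a test.*

**Proof.** For some $S$ with $|S|\le s$, the projection of $y$ onto the items in $S$ lies outside the projection of $Q(\mathcal F)$. The latter is a 0/1 polytope with at most $N$ coordinates. By Cramer's rule, it is described by inequalities whose left-hand coefficients are minors of $\{0,\pm1\}$ matrices of order at most $N$. These are integers in $[-H,H]$. ■

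### 3.2. Pointers

A *pointer system* $\Lambda$ assigns a set $\Lambda(W)\subseteq R$ with $|\Lambda(W)|\le D$ to every $W\subseteq R$ with $1\le|W|\le s$. Fix such a system, and a set $U$ with $|U|\le s$.

- A set $Y\subseteq U$ is *closed in $U$* if $\Lambda(W)\cap U\subseteq Y$ for all nonempty $W\subseteq Y$.
- The smallest closed set containing $Y$ is its *closure* $\mathrm{cl}_U(Y)$.
- The *principal sets* of $U$ are the closures of the items in $U$. There are at most $N$ of them.
- The *atoms* of $U$ are the classes of the equivalence relation $\mathrm{cl}_U(\{u\})=\mathrm{cl}_U(\{v\})$.

Every closed set is a union of atoms, and the closure of an atom is principal. If $Y$ is closed in $U$, then a subset of $Y$ is closed in $Y$ exactly when it is closed in $U$. Consequently,

$$\mathrm{cl}_Y(Y')=\mathrm{cl}_U(Y')\qquad\text{for all }Y'\subseteq Y. \tag{3.3}$$

In particular, the atoms and principal sets of $Y$ are those of $U$ that lie in $Y$.

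Let $F\in\mathcal F$. We say that $Y_0\subseteq U$ *generates $U$ under $F$* if $U$ is the only set that contains $Y_0$, is closed in $U$, and contains every member of $F[U]$ that it meets. For $F=\emptyset$, this means that $\mathrm{cl}_U(Y_0)=U$.

**Lemma 6.** *A nonempty set $Y_0$ generates at most $B$ sets $U$ with $|U|\le s$ under a given $F\in\mathcal F$.*

**Proof.** Suppose that $Y_0$ generates $U$, and let $Y_0\subseteq Y\subsetneq U$. Then some element of $U\setminus Y$ lies in $\Lambda(W)$ for a set $W\subseteq Y$, or in a member of $F$ that meets $Y$. At most $2^sD+sd\Delta$ elements of $R$ have this property, and they do not depend on $U$. So $U$ is obtained from $Y_0$ in at most $s$ steps, each with at most this many choices. ■

Call a test $(U,c)$ *additive* if $\mu(U)=\sum_A\mu(A)$, where $A$ ranges over the atoms of $U$. In that case,

$$\mu(W)=\sum_{A\subseteq W}\mu(A)\qquad\text{for every union of atoms }W. \tag{3.4}$$

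Indeed, (3.2) gives "$\le$". The reverse inequality follows from $\mu(U)\le\mu(W)+\sum_{A\not\subseteq W}\mu(A)$.

For an additive test $(U,c)$ and a closed set $W$, define the *increment*

$$X^c_W(y)=\sum_{T:\ \mathrm{cl}_U(T)=W}c_Ty_T\ -\sum_{A:\ \mathrm{cl}_U(A)=W}\mu(A). \tag{3.5}$$

It vanishes unless $W$ is principal. By (3.4), every closed set $Y$ satisfies

$$Z_Y=\sum_{W\subseteq Y,\ W\text{ principal}}X_W . \tag{3.6}$$

The *anchors* of $(U,c)$ are the tests $(W,c|_W)$, where $W\ne U$ is a principal set of $U$. A test has at most $N$ anchors.

### 3.3. A new class of valid inequalities

The next lemma is the key step. It says that a feasible solution can make an increment negative only by leaving slack in an anchor from which the whole set can be reached.

**Lemma 7.** *Let $(U,c)$ be additive, and let $F\in\mathcal F$ satisfy $X_U(F)<0$. Then there is an anchor $(W,c|_W)$ such that $Z_W(F)\ge1$, and $\{v\}$ generates $U$ under $F$ for some $v\in W$.*

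**Proof.** Let $O$ be the set of all $v\in U$ such that $\{v\}$ generates $U$ under $F$. Two elements of the same atom are either both in $O$ or both outside $O$. The same holds for two elements of the same member of $F[U]$. By (3.4), every closed set $W$ therefore satisfies

$$Z_W(F)=Z_{W\cap O}(F)+Z_{W\setminus O}(F)\ \ge\ Z_{W\cap O}(F). \tag{3.7}$$

For a principal set $W$, put

$$\xi_W=\sum_{T\in F[O]:\ \mathrm{cl}_U(T)=W}c_T\ -\sum_{A\subseteq O:\ \mathrm{cl}_U(A)=W}\mu(A).$$

As in (3.6), every closed set $Y$ satisfies

$$Z_{Y\cap O}(F)=\sum_{W\subseteq Y,\ W\text{ principal}}\xi_W. \tag{3.8}$$

The set $U$ is principal, because $X_U(F)\neq0$. Every atom with closure $U$ lies in $O$, and so does every member of $F[U]$ with closure $U$. Hence $\xi_U=X_U(F)<0$.

Suppose that $Z_{W\cap O}(F)=0$ for all principal sets $W\ne U$. By (3.8) and induction on $|W|$, we get $\xi_W=0$ for all these sets. Taking $Y=U$ in (3.8) then gives $\xi_U=Z_O(F)\ge0$, a contradiction.

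So some principal set $W\ne U$ has $Z_{W\cap O}(F)\ge1$. Then $W\cap O\neq\emptyset$, and $Z_W(F)\ge1$ by (3.7). ■

Let $\mathcal K$ be any set of additive tests. Let $\mathcal A(\mathcal K)$ be the set of their anchors, where an anchor shared by several tests is counted *once*. The *aggregated inequality* of $\mathcal K$ is

$$\sum_{(U,c)\in\mathcal K}X^c_U(y)\ +\ C\sum_{(W,c')\in\mathcal A(\mathcal K)}Z^{c'}_W(y)\ \ge\ 0. \tag{3.9}$$

What matters is that $C$ does not depend on $|\mathcal K|$ or $|R|$.

**Lemma 8.** *Inequalities (3.9) are valid for $Q(\mathcal F)$.*

**Proof.** Fix $F\in\mathcal F$. Charge each $(U,c)\in\mathcal K$ with $X^c_U(F)<0$ to an anchor given by Lemma 7.

If $(U,c)$ is charged to $(W,c')$, then one of the at most $s$ elements of $W$ generates $U$ under $F$. By Lemma 6, at most $sB\Gamma$ tests are charged to one anchor. Each has increment at least $-NH$, since $\mu\le0$. So their increments sum to at least $-C$.

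An anchor that receives a charge contributes at least $C$ to (3.9). All remaining terms are nonnegative. ■

## 4. Separation

We now prove Theorem 3. First we check the valid inequalities $\sum_{T\ni v}y_T\le\Delta$, $v\in R$, and return one if it is violated. From here on we assume that they hold.

Call an item $T$ *large* if $y_T\ge1/(NH)$. Each element lies in at most $\Delta NH$ large items. Let $\Lambda_0(\{v\})$ be the union of the large items containing $v$, and let $\Lambda_0(W)=\emptyset$ for $|W|\ge2$. Then $|\Lambda_0(W)|\le d\Delta NH$ for all $W$.

Given a pointer system, call a test $(U,c)$ *critical* if

- it is additive,
- its *gain* $g=-X^c_U(y)$ is positive, and
- each of its anchors has slack at most $Ng$ at $y$.

A positive gain requires an item $T$ with $y_T>0$ and $\mathrm{cl}_U(T)=U$, since $\mu\le0$. By Lemma 6, there are at most $mB\Gamma$ critical tests.

We call SEPARATE$(\Lambda_0,1)$. If it ends without output, we report that $y$ satisfies all $s$-local valid inequalities.

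---

**Algorithm 1** SEPARATE$(\Lambda,t)$

1. Let $\mathcal K$ be the set of tests that are critical for $\Lambda$. All lists $\ell(W)$ of this call are initially empty.
2. While some test $(W,c')$ is an anchor of at least one and at most $L$ members of $\mathcal K$: for each such member $(U,c)$, append $U$ to $\ell(W)$ and delete $(U,c)$ from $\mathcal K$.
3. If $\mathcal K\ne\emptyset$, output the aggregated inequality of $\mathcal K$ and stop all calls.
4. For $j=1,\dots,L\Gamma$: let $\Lambda_j(W)$ be the union of $\Lambda(W)$ and the $j$-th entry of $\ell(W)$, or just $\Lambda(W)$ if there is no such entry. If $t<sN$, call SEPARATE$(\Lambda_j,t+1)$.

---

Each level of the recursion adds at most $s$ elements to each set $\Lambda(W)$. So all systems that occur satisfy $|\Lambda(W)|\le D$. Each anchor is selected at most once in Step 2, so every list has at most $L\Gamma$ entries. Thus every entry is used in some branch of Step 4.

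**Correctness of Algorithm 1.** We show that every output is a cut, and that there is an output whenever one is required.

**Lemma 9.** *An inequality output in Step 3 is valid and violated by $y$.*

**Proof.** Validity is Lemma 8. Let $G>0$ be the total gain of the tests that remain in $\mathcal K$. Each member of $\mathcal A(\mathcal K)$ is an anchor of at least $L+1$ of these tests. Its slack is at most $N$ times the gain of each of them, and hence at most $N/(L+1)$ times the sum of their gains.

Each test has at most $N$ anchors. So the left-hand side of (3.9) at $y$ is at most

$$-G+C\,\frac{N^2}{L+1}\,G=-\frac{G}{L+1}<0 .\qquad ■$$

**Lemma 10.** *If $y$ violates an $s$-local valid inequality, then the algorithm produces an output.*

**Proof.** By Lemma 5 there is a violated test $(S,c)$. Choose one with $S$ minimal under inclusion. Suppose that there is no output, and consider any call, with pointer system $\Lambda$.

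*The test $(S,c)$ is additive.* This is trivial if $S$ has a single atom. Otherwise, minimality gives $\sum_{T\subseteq A}c_Ty_T\ge\mu(A)$ for every atom $A$. Since $\Lambda$ contains $\Lambda_0$, every large item in $S$ lies within an atom. So the items of $S$ that lie within no atom contribute more than $-1$ in total to $\sum c_Ty_T$. Therefore

$$\mu(S)>\sum_{T\subseteq S}c_Ty_T>\sum_A\mu(A)-1 .$$

By integrality and (3.2), we get $\mu(S)=\sum_A\mu(A)$.

*Some restriction of $(S,c)$ is critical.* By (3.6), the increments of the principal sets of $S$ sum to $Z_S(y)<0$. Let $U$ be a principal set whose increment at $y$ is smallest, and write $X_U(y)=-g$. Then $g>0$. For every principal set $W$,

$$Z_W(y)=Z_S(y)-\sum_{W'\not\subseteq W,\ W'\text{ principal}}X_{W'}(y)<Ng .$$

By (3.3) and (3.4), the test $(U,c|_U)$ is additive. Its increments and slacks are the same whether they are computed in $U$ or in $S$. Hence it is critical.

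*Some branch enlarges a closure in $S$.* As there is no output, Step 2 deletes $(U,c|_U)$. So $U$ is, say, the $j$-th entry of $\ell(W)$, where $W=\mathrm{cl}_S(T)\subsetneq U$ for some item $T$. Under $\Lambda_j$, the closure of $T$ in $S$ contains $U$. No closure shrinks when pointers are added. Thus the quantity

$$\Phi(\Lambda)=\sum_{T\subseteq S}|\mathrm{cl}_S(T)|$$

satisfies $\Phi(\Lambda_j)>\Phi(\Lambda)$.

Following such a branch at each level $t=1,\dots,sN$ gives $sN+1$ distinct values of $\Phi$. But $\Phi$ is an integer between $1$ and $sN$, a contradiction. ■

**Complexity of Algorithm 1.** We store only the nonempty sets $\Lambda(W)$ and lists $\ell(W)$. Along one branch of the recursion, there are at most $|R|+sN\cdot mB\Gamma$ nonempty pointer sets.

In Step 1, we grow the sets $U$ from the $m$ items in the support of $y$, in at most $s$ passes, as in the proof of Lemma 6. For each $U$, we list the sets $F[U]$ and examine the at most $\Gamma$ tests on $U$. All look-ups of values $y_T$ and sets $\Lambda(W)$ in a pass are done together by radix sorting. Equal tests and equal anchors are identified in the same way.

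Step 2 takes time linear in the size of the incidence graph of critical tests and anchors, using degree counters and a queue.

We have $L\Gamma\le(2\Delta)^{s^{O(d)}}$. So one call, not counting its recursive calls, costs $(2\Delta)^{s^{O(d)}}(m+|R|)$ operations. There are at most $(L\Gamma)^{sN}=(2\Delta)^{s^{O(d)}}$ calls. Finally, the output (3.9) sums at most $mB\Gamma$ increments and $NmB\Gamma$ slacks, which bounds its coefficients as claimed. This completes the proof of Theorem 3, and hence of Theorem 1. ■

## 5. Separation within the class is hard

In this section we prove Theorem 2. A *fractional matching* of a graph is a vector $z\ge0$ on its edges with $z(\delta(v))\le1$ for all vertices $v$. The *odd-set inequality of order $j$* for a vertex set $S$ with $|S|=2j+1$ is $z(E(S))\le j$.

Cunningham and Marsh [5] proved that the nonnegativity, degree and odd-set inequalities together form a totally dual integral system. An integral dual solution of value at most $k$ uses only odd sets of order at most $k$. This gives the following consequence.

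(CM) *Let $c$ be an integer vector such that every matching has $c$-weight at most $\beta\le k$. Then $cz\le\beta$ for every fractional matching $z$ that satisfies the odd-set inequalities of order at most $k$.*

### 5.1. A fractional matching

We reduce from the W[1]-hard problem of deciding whether a graph $G$ on $h$ vertices has a clique of size $t$, where $3\le t\le h$. Put

$$k=t+\binom t2,\qquad \rho=\frac{t-1}2-\frac1{2t},\qquad \varepsilon=\frac1{4h^2}.$$

The graph $G^*$ has a root $r$, a *pair* $v',v''$ for each vertex $v$ of $G$, and a pair $f',f''$ for each edge $f$ of $G$. Its edges, with their values, are

$$z_{v'v''}=1-(h+\rho)\varepsilon,\qquad z_{rv''}=h\varepsilon,$$

$$z_{f'f''}=1-3\varepsilon,\qquad z_{rf''}=2\varepsilon,\qquad z_{f'v'}=\varepsilon\quad(v\in f).$$

The edges outside the pairs have total value at most $3/4$, and $z$ is a fractional matching. The graph $G^*$ has three colour classes: $r$ together with all $v'$; all $v''$ and $f''$; and all $f'$.

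A $t$-clique gives $k$ pairs, one for each of its vertices and edges. Together with $r$, they form a set $S_0$ of size $2k+1$ with $z(E(S_0))=k+\varepsilon/2$.

Conversely, suppose that $|S|=2j+1\le2k+1$ and $z(E(S))>j$. Then $S$ consists of $j$ pairs and one more vertex.

Suppose that this vertex is not $r$. Count each edge $f'v'$ with the pair of $f$ if that pair lies in $S$, and with the pair of $v$ otherwise. Then each edge pair contributes at most $1-\varepsilon$ to $z(E(S))$, and each vertex pair at most $1-(h+\rho-1)\varepsilon$. This contradicts $z(E(S))>j$.

So the extra vertex is $r$. Let $p$ be the number of vertex pairs in $S$. Let $q$ be the number of edge pairs in $S$ for which the pairs of both ends also lie in $S$. Then

$$0<z(E(S))-j\le\varepsilon(q-\rho p).$$

From $\binom p2\ge q>\rho p$ we obtain $p\ge t$, and then $q\ge\binom t2$. Since $p+q\le k$, both hold with equality. Hence $G$ has a $t$-clique.

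### 5.2. A fractional assignment

Let $\eta=\varepsilon/(4k)$ and $\tilde z=(1-\eta)z$. Add isolated vertices to $G^*$ so that the three colour classes have the same size $b$. Then add $M$ *spare* indices to each class, where

$$M=2b+8k\,\sigma(3,k)^3/\eta .$$

This gives three index sets of size $n=b+M$, which is polynomial in $h$. Let $\zeta$ be the sum of all entries of $\tilde z$. We define $x$ as follows.

- For each edge $uv$ of $G^*$, spread $\tilde z_{uv}$ evenly over the $M$ triples consisting of $u$, $v$ and a spare index.
- For each vertex $v$ of $G^*$, spread $1-\tilde z(\delta(v))$ evenly over the $M^2$ triples consisting of $v$ and two spare indices.
- Spread $M-2b+\zeta$ evenly over the triples of spare indices.

The total value is $n$, and every vertex of $G^*$ is covered with value one. By symmetry the same holds for every spare index, so $x\in P$. Again by symmetry, $y_T(x)\le1/M$ whenever $|T|\ge2$ and $T$ contains a spare index. For the other items with $|T|\ge2$, we have $y_T(x)=\tilde z_T$ if $T$ is an edge of $G^*$, and $y_T(x)=0$ otherwise.

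Suppose that $G$ has a $t$-clique. The inequality

$$\sum_{e:\ |e\cap S_0|\ge2}x_e\le k$$

is valid, because $|S_0|=2k+1$. Its left-hand side at $x$ equals $(1-\eta)(k+\varepsilon/2)>k$.

Now suppose that $G$ has no $t$-clique. By Section 5.1, $z$ satisfies the odd-set inequalities of order at most $k$. Let $ax\le k'$ be valid with RHS $k'$, where $1\le k'\le k$. Take $S$ and $c$ from Lemma 4, and extend $c$ by zero. Put

$$\beta=k'-\sum_{v\in S}c_{\{v\}} .$$

By Lemma 4(i) and (iii), $\beta$ is an integer in $[0,k]$. By Lemma 4(ii), $x$ satisfies $ax\le k'$ provided that

$$\sum_{|T|\ge2}c_Ty_T(x)\le\beta. \tag{5.10}$$

*Case 1: $\beta=0$.* Apply Lemma 4(i) to the packing formed by a triple $e$ and all singletons outside $e$. This gives $\sum_{T\subseteq e,\,|T|\ge2}c_T\le0$. Multiplying by $x_e$ and summing over $e$ gives (5.10).

*Case 2: $\beta\ge1$.* Complete a matching of $G^*$ by singletons. Lemma 4(i) then shows that its $c$-weight is at most $\beta$. By (CM), $\sum_{uv} c_{uv}z_{uv}\le\beta$. So the left-hand side of (5.10) is at most

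$$(1-\eta)\beta+\frac{8k\,\sigma(3,k)^3}{M}\le\beta .$$

Thus $x$ violates an inequality with RHS at most $k$ exactly when $G$ has a $t$-clique. This proves Theorem 2. ■

## 6. Consequences

### 6.1. Lower bounds

Let $P_k$ be the set of points in $P$ that satisfy all valid inequalities with RHS at most $k$.

**Corollary 11.** *Fix $d\ge3$. For integer weights $w$, one can compute an integer $\lambda$ with*

$$\min_{x\in P_k}wx\ \le\ \lambda\ \le\ \min_{x\in P_I}wx$$

*in time $2^{\mathrm{poly}(k)}$ times a polynomial in the input size. In particular, the time is polynomial for $k\le(\log n)^\gamma$, where $\gamma>0$ depends only on $d$.*

**Proof.** Written in the variables $x$, all cuts from Theorem 1 have integer coefficients bounded in absolute value by some $\Theta=2^{\mathrm{poly}(k)}n^d$. For an integer $\tau$, let $K_\tau$ consist of the points of $P$ that satisfy $wx\le\tau$ and all valid inequalities with integer coefficients bounded by $\Theta$.

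Given a strong separation oracle for a rational polyhedron, the ellipsoid method finds a point in it or proves it empty. It does so in oracle time polynomial in the dimension and in a bound on the encoding length of the individual defining inequalities [12, Theorem 6.4.1].

Run this method on $K_\tau$. Answer each query by checking the constraints of $P$ and $wx\le\tau$, and then applying Theorem 1. Stop as soon as case (b) occurs. All earlier answers are correct for $K_\tau$, and case (b) must occur at any point of $K_\tau$. So we either find a point of $P_k$ with $wx\le\tau$, or prove that $P_I$ has no such point.

Binary search yields an integer $\lambda$ for which the first conclusion holds at $\lambda$ and the second at $\lambda-1$. Since the optimum over $P_I$ is an integer, it is at least $\lambda$. ■

### 6.2. Other polytopes

**Corollary 12.** *A superclass of the valid inequalities with RHS at most $k$ can be separated with $2^{\mathrm{poly}(k)}(m+|R|)$ arithmetic operations, at a point $x\ge0$ with $m$ positive entries, in each of the following cases:*

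*(i) the set packing polytope of any family of subsets of $R$ of size at most a fixed $d$;*

*(ii) the planar three-index assignment polytope of order $n\ge k+2$, where $|R|=3n^2$;*

*(iii) the symmetric travelling salesman polytope of the complete graph on $R$, provided that $x$ satisfies the degree equations.*

**Proof.** (i) The first two paragraphs of the proof of Theorem 1 apply, with the given sets in place of tuples.

(ii) The solutions are Latin squares, that is, packings of 3-sets on the $3n^2$ constraints. Let $ax\le k'$ be valid with RHS $k'\le k$. A packing of weight greater than $k'$ contains one with at most $k+1\le n-1$ members. By Smetaniuk's theorem [19], a partial Latin square with at most $n-1$ entries can be completed. So no such packing exists. Hence $ax\le k'$ is valid for the set packing polytope, and (i) applies.

(iii) Let $\mathcal F$ consist of all tours and all linear forests (unions of vertex-disjoint paths). This family is 2-sparse, with $d=2$. Apply Theorem 3 with $s=12k^2$. It suffices to show that a valid inequality $ax\le k$ with RHS $k\ge1$ follows from the degree equations and a $12k^2$-local inequality valid for $Q(\mathcal F)$. Every linear forest extends to a tour, so $ax\le k$ is valid for $Q(\mathcal F)$. We may therefore assume $|R|>12k^2$.

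Let $\alpha_v$ be the $(3k+1)$-th largest coefficient at city $v$, and let $R_+=\{v:\alpha_v>0\}$. Then $|R_+|\le k$, since otherwise we could greedily find $k+1$ disjoint edges with positive coefficients. Put

$$a'_{uv}=\max\{0,\ a_{uv}-\alpha_u-\alpha_v\}.$$

The support of $a'$ has maximum degree at most $3k$ and no $k+1$ disjoint edges. So it covers at most $12k^2$ cities.

Given $F\in\mathcal F$, keep only its edges with $a'_{uv}>0$. They form a linear forest with at most $k$ edges. While some $v\in R_+$ has degree less than two, attach to $v$ an edge with coefficient at least $\alpha_v$, leading to an untouched city outside $R_+$. This is possible because the forest never has more than $k$ edges, so at most $3k$ cities are excluded.

The final forest has weight at least $a'(F)+2\sum_v\alpha_v$. Thus $a'x\le k-2\sum_v\alpha_v$ is valid for $Q(\mathcal F)$. Together with the degree equations and $x\ge0$, it implies $ax\le k$. ■

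Part (iii) bounds the RHS. It does not cover classes such as all combs with a fixed number of teeth, which were treated by Carr [4], or the domino-parity inequalities of Letchford [14].

## 7. Conclusion

For each fixed $k$, one algorithm separates a superclass of all facets of the axial assignment polytope with RHS at most $k$, in time linear in the support. It needs no list of these facets. Deciding whether one of the inequalities with RHS at most $k$ is itself violated is W[1]-hard, so the gain comes from allowing cuts outside the class.

Our constants are far too large for implementation, and we make no computational claims. It remains open whether aggregated inequalities with small multipliers can be derived for particular classes, such as the wall inequalities, and when they define facets.
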